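\documentclass{article}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lo}{\underline{p}}
\newcommand{\hi}{\overline{p}}
\newcommand{\out}{\varnothing}
\begin{document}

\title{The width of the set of equilibrium prices in large random hedonic markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a hedonic market with finitely many agents, the price of a traded quality is determined only up to an interval. We study the average length of these intervals when consumers and producers are Poisson samples of intensity $n$, utilities are quasi-linear and $C^2$, and the good has $d$ characteristics. Suppose that types have bounded densities, and that a nondegenerate Spence--Mirrlees condition, extended to the outside option, holds at one interior quality traded in the limit market. Then the average length is at least of order $1/n$ for $d=1$, $(\log n)/n$ for $d=2$, and $n^{-2/d}$ for $d\geq3$. For $d\geq5$ the matching upper bound holds for all distributions of types. For $d\leq4$ it holds if consumer types have a density bounded above and below on a $d$-dimensional convex set and a positive mass of consumers stays out of the market. Without this last condition the length can be of order $n^{-1/2}$. The same bounds hold for the per capita deficit of the Vickrey--Clarke--Groves mechanism and for the per capita welfare lost by having finitely many agents. Demand and supply in the limit market are not assumed to be continuous.
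\end{abstract}

\section{Introduction.}

\subsection{Main results.}

Ekeland \cite{Ek} proved that a hedonic market with quasi-linear utilities has an efficient equilibrium, whether types are discrete or continuous. He traced the non-uniqueness of prices mainly to the qualities which nobody trades, each of which carries a bid-ask range. His finite examples show a second source. With finitely many agents, a buyer and a seller have some room to bargain, so that the price of a \emph{traded} quality also ranges over an interval. How fast do these intervals close when a discrete market approaches a continuous one?

We draw consumers and producers as Poisson samples with intensities $n\mu$ and $n\nu$. We add up the lengths of the price intervals over all trades, take the expectation, and divide by $n$. The result is the \emph{width} $w_n$. We also consider the \emph{loss} $\ell_n$, by which the expected welfare divided by $n$ falls short of welfare in the limit market $(\mu,\nu)$. Let $d$ be the number of characteristics of the good, and set
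\[
r_d(n)=\begin{cases}1/n&\text{if }d=1,\\ \log(1+n)/n&\text{if }d=2,\\ n^{-2/d}&\text{if }d\geq3.\end{cases}
\]
For $C^2$ utilities we prove the following.

\begin{itemize}
\item Width and loss determine each other: $w_n=-n\,d\ell_n/dn$.
\item For all $\mu$ and $\nu$, the width is $O(n^{-2/d})$ if $d\geq5$ and $O(n^{-1/2})$ if $d\leq3$. The latter order is attained whenever the limit market has several equilibrium prices on traded qualities.
\item The width is at least of order $r_d(n)$ if $\mu$ and $\nu$ have bounded densities and one traded quality is \emph{regular}. This means that it is interior and satisfies a nondegenerate Spence--Mirrlees condition, in which staying out counts as an alternative.
\item The width is $O(r_d(n))$, for every $d$, if $\mu$ has a density bounded above and below on a $d$-dimensional convex set and a positive mass of consumers stays out. Nothing is asked of $\nu$. Consumer types of higher dimension are allowed under an assumption on the distribution of traded qualities.
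\end{itemize}

The exponent $2/d$ is twice what geometry suggests. Neighbouring qualities are $n^{-1/d}$ apart, and the price difference between them has a slack of order $n^{-2/d}$. On a regular grid these slacks add up to $n^{-1/d}$ across the market (section \ref{grid}). Under the assumptions above, random slacks do not add up at all when $d\geq3$, and they add up to a logarithm when $d=2$.

In low dimension, the role which \cite{Ek} gives to prices, of keeping some agents out, can change the rate. In the one-dimensional example of that paper the width is of order $n^{-1/2}$ if everybody trades, and of order $1/n$ if some consumers are priced out.

\subsection{The literature.}

The question belongs first to the theory of assignment markets. A finite hedonic market is an assignment game in the sense of Shapley and Shubik \cite{SS} (see \cite{CMN}), and the width measures the size of its core. Gretsky, Ostroy and Zame \cite{GOZ} studied the shrinking of the core qualitatively. The comparison of total surplus with the sum of marginal contributions is central to their work and to that of Makowski and Ostroy \cite{MO}, and our identity between $w_n$ and $\ell_n$ is a Poisson form of it.

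The closest quantitative result is due to Kanoria, Saban and Sethuraman \cite{KSS}. Their agents fall into at most $K$ classes on each side, and their model amounts to a hedonic market with finitely many qualities. They prescribe the size of each class, assume that no submarket is balanced, and bound the average width by $n^{-1/K}$ up to logarithms, which is sharp in the worst case. With Poisson class sizes, Theorem \ref{all} below gives $n^{-1/2}$ for every $K$, balanced or not. Hassidim and Romm \cite{HR} treat independent match values. Ford \cite{Fo} studies the uniqueness of Kantorovich potentials quantitatively for given marginals. The total width is also the deficit of the Vickrey--Clarke--Groves (VCG) mechanism, whose expectation has a finite limit in the model of a homogeneous good in \cite{LHB}. We know of no earlier determination of its order for a continuum of multidimensional qualities.

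The second tradition is statistical optimal transportation. The rate $r_d$ is that of the matching theorem of Ajtai, Koml\'os and Tusn\'ady \cite{AKT}, and $\ell_n$ is the bias of an empirical transportation cost. The bound on $\ell_n$ in Theorem \ref{all} follows the entropy argument of \cite{Ch,MN,HSM}. For quadratic costs, the bias was bounded by $r_d$ in \cite{MBNW} when the limit potential is smooth and strongly convex. Such regularity is not available here, since $\nu$ is arbitrary and participation has a free boundary. Moreover the width is a \emph{derivative} of the bias, so bounds on the bias control it only on average over $n$. Our bounds hold at each large $n$.

\subsection{Structure of the paper.}

Section \ref{model} sets up the limit market and the finite ones. Section \ref{results} states the theorems and gives three examples, and section \ref{open} lists what remains open. The proofs are in the appendices. Appendix A deals with finite markets, Appendix B collects estimates, and Appendices C and D prove the upper and the lower bounds.

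\section{The model.}\label{model}

\subsection{Standing assumptions.}

Consumer types, producer types and qualities range over non-empty compact sets $X\subset\R^{d_1}$, $Y\subset\R^{d_2}$ and $Z_0\subset\R^d$, with $d\geq1$. The populations are finite positive measures $\mu$ on $X$ and $\nu$ on $Y$. Each agent trades at most one unit. A consumer who buys $z$ gets $u(x,z)-p(z)$, and a producer who sells it gets $p(z)-v(y,z)$.

We assume that $u$ and $v$ are $C^2$ near $X\times Z_0$ and $Y\times Z_0$. After a cut-off, they are defined on the whole space, and a constant $\lambda>0$ bounds them together with their gradients and Hessians.

Staying out is an extra choice $\out$, with $u(x,\out)=v(y,\out)=0$, and $Z=Z_0\cup\{\out\}$. A \emph{price system} is a continuous function $p$ on $Z$ with $p(\out)=0$. As in \cite{Ek}, set
\begin{gather*}
p^\sharp(x)=\max_{z\in Z}\{u(x,z)-p(z)\},\qquad p^\flat(y)=\min_{z\in Z}\{v(y,z)-p(z)\},\\
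I(p)=\int p^\sharp\,d\mu-\int p^\flat\,d\nu .
\end{gather*}
The indirect utilities are $p^\sharp\geq0$ and $-p^\flat\geq0$.

\subsection{The limit market.}

By \cite{Ek} (see also \cite{CMN}) there is an equilibrium $(p_*,\alpha,\beta)$. Here $\alpha$ is a measure on $X\times Z$ with first marginal $\mu$, carried by the pairs $(x,z)$ where $z$ belongs to the set $D(x)$ of best choices at prices $p_*$. Likewise $\beta$ has first marginal $\nu$ and is carried by the pairs with $z\in S(y)$, the set of best choices of $y$. Their second marginals have the same restriction $\sigma$ to $Z_0$, which is the \emph{distribution of traded qualities}. Equilibrium prices minimize $I$, and the minimum is the welfare
\[
V_*=I(p_*)=\int u\,d\alpha-\int v\,d\beta .
\]
We fix one equilibrium. Positive constants $c,C$ may depend on it and on the data, but not on $n$. We write $f_n\asymp g_n$ if $cg_n\leq f_n\leq Cg_n$ for all large $n$.

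\subsection{Finite markets.}

A \emph{finite market} $\omega$ is a finite family of consumers $x_i$ and producers $y_j$, with repetitions allowed. Adding or removing an agent $a$ gives $\omega+a$ or $\omega-a$. A pair creates the surplus
\[
s(x,y)=\max_{z\in Z_0}\{u(x,z)-v(y,z)\},
\]
and $V(\omega)$ is the largest total surplus of a partial matching. Every price system satisfies
\begin{equation}\label{weak}
\sum_i p^\sharp(x_i)-\sum_j p^\flat(y_j)\geq V(\omega).
\end{equation}
Equality means that all agents are willing to make their trades in an optimal allocation. So it characterizes the equilibrium prices of $\omega$.\footnote{In \cite{Ek} prices of marketable qualities must also lie between the lowest ask and the highest bid. Replacing $p$ by the median of these three functions achieves this and changes no price of a traded quality, so we drop the requirement.}

The \emph{core} is the set of payoffs $\phi_i,\psi_j\geq0$ with total $V(\omega)$ and $\phi_i+\psi_j\geq s(x_i,y_j)$ for all $i,j$. At a core point, the pairs of an optimal matching split their surplus and unmatched agents get $0$. We use the theorem of Shapley and Shubik, Demange and Leonard (\cite{SS,Le}; see \cite[Chapter 8]{RS}): the core has a point which is best for all consumers at once, and there each consumer $a$ gets $V(\omega)-V(\omega-a)$. The same holds for producers.

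With a core point we associate two price systems, given on $Z_0$ by
\begin{equation}\label{env}
\begin{split}
p_\phi(z)&=\max\bigl\{-\lambda,\ \max\nolimits_i\,(u(x_i,z)-\phi_i)\bigr\},\\
p^\psi(z)&=\min\bigl\{\lambda,\ \min\nolimits_j\,(v(y_j,z)+\psi_j)\bigr\}.
\end{split}
\end{equation}
We have $p_\phi\leq p^\psi$. At either of these prices no agent can get more than his core payoff. By (\ref{weak}), both are equilibrium prices with payoffs exactly $(\phi,\psi)$. Conversely, the payoffs at any equilibrium price form a core point.

Let $\lo_\omega$ be $p_\phi$ at the consumers' best point, and $\hi_\omega$ be $p^\psi$ at the producers' best point. They are the smallest and the largest equilibrium prices with values in $[-\lambda,\lambda]$.

\begin{definition}
The \emph{total width} $W(\omega)$ is the sum, over the trades of an optimal allocation, of the length $\hi_\omega(z)-\lo_\omega(z)$ of the interval of equilibrium prices of the traded quality $z$.
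\end{definition}

Let $\delta(x_i;\omega)$ be the difference between the largest and the smallest core payoff of $x_i$. If $x_i$ buys $z$ from $y_j$, the interval has length $\delta(x_i;\omega)$. This is also the sum of the largest payoffs of $x_i$ and $y_j$, minus $s(x_i,y_j)$. Hence
\begin{equation}\label{vcg}
W(\omega)=\sum_i\delta(x_i;\omega)=\sum_{a\in\omega}\bigl[V(\omega)-V(\omega-a)\bigr]-V(\omega).
\end{equation}
So $W(\omega)$ does not depend on the optimal allocation chosen. It is the deficit of the VCG mechanism, which leaves each agent his marginal contribution.

\subsection{Random markets.}

For real $n>0$, let the consumers and producers of $\omega_n$ be independent Poisson processes with intensities $n\mu$ and $n\nu$.

\begin{definition}
The \emph{width}, the \emph{loss} and the \emph{mean bid-ask range} are
\[
w_n=\frac{\E\,W(\omega_n)}n,\qquad \ell_n=V_*-\frac{\E\,V(\omega_n)}n,\qquad b_n=\E\int(\hi_{\omega_n}-\lo_{\omega_n})\,d\sigma .
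\]
\end{definition}

If $V_*>0$, the number of trades is of order $n$, so $w_n$ has the order of the average price interval. The quantity $b_n$ concerns the qualities traded in the limit market, whether or not $\omega_n$ trades them.

\section{The width of equilibrium prices.}\label{results}

\subsection{Main results.}

The first two theorems need only the standing assumptions.

\begin{theorem}[Width and loss]\label{identity}
For every $n>0$,
\begin{equation}\label{id}
w_n=-n\frac{d\ell_n}{dn},\qquad \ell_n=\int_n^\infty w_t\,\frac{dt}t .
\end{equation}
For every $\eta>0$ there is a constant $C_\eta$ such that
\begin{equation}\label{comp}
\ell_n\leq C_\eta w_n+\eta\,r_d(n)\qquad\text{for all }n\geq2.
\end{equation}
\end{theorem}

\begin{theorem}[Arbitrary populations]\label{all}
For $n\geq2$,
\[
w_n+b_n+\ell_n\leq C\begin{cases}n^{-1/2}&\text{if }d\leq3,\\ n^{-1/2}\log n&\text{if }d=4,\\ n^{-2/d}&\text{if }d\geq5.\end{cases}
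\]
If $d\leq3$ and some equilibrium price of the limit market differs from $p_*$ on a set of positive $\sigma$-measure, then $w_n\asymp\ell_n\asymp n^{-1/2}$.
\end{theorem}

In particular the width tends to zero even if the limit market has many equilibrium prices. Sampling noise selects among them.

For the lower bound we need agents to sort themselves near one quality.

\begin{definition}
An interior point $z_0$ of $Z_0$ is \emph{regular} if, for all $x\in X$ and $y\in Y$, the matrices $D^2_{xz}u(x,z_0)$ and $D^2_{yz}v(y,z_0)$ have rank $d$, and
\[
D_xu(x,z_0)\neq D_xu(x,z),\quad D_yv(y,z_0)\neq D_yv(y,z)\qquad\forall z\in Z\setminus\{z_0\}.
\]
\end{definition}

For $z\in Z_0$ this is the generalized Spence--Mirrlees condition of \cite{Ek}. For $z=\out$ it says that the two gradients do not vanish at $z_0$. The dimensions $d_1$ and $d_2$ may exceed $d$.

\begin{theorem}[Lower bound]\label{lower}
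Assume that $\mu$ and $\nu$ have bounded densities, and that the support of $\sigma$ contains a regular quality. Then $w_n\geq c\,r_d(n)$ and $\ell_n\geq c\,r_d(n)$ for all large $n$.
\end{theorem}

For $d\geq5$ this matches Theorem \ref{all}. In lower dimension we improve the upper bound.

\begin{theorem}[Upper bound when some consumers stay out]\label{upper}
Assume that $X$ is convex with non-empty interior, that $\mu$ has a density bounded above and away from zero on $X$, and that $\alpha(X\times\{\out\})>0$. Assume also one of the following:
\begin{enumerate}
\item[(a)] $d_1=d$;
\item[(b)] the support of $\sigma$ lies in the interior of $Z_0$, and $\sigma$ is a positive multiple of the image of Lebesgue measure on $[0,1]^d$ under a Lipschitz map.
\end{enumerate}
Then $w_n+b_n+\ell_n\leq C\,r_d(n)$ for all $n\geq2$.
\end{theorem}

The condition $\alpha(X\times\{\out\})>0$ is automatic if $\mu(X)>\nu(Y)$. Replacing $(u,v,p)$ by $(-v,-u,-p)$ gives the same theorem with the two sides of the market exchanged.

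\begin{corollary}[Exact order]\label{exact}
Make the assumptions of Theorem \ref{lower} and, if $d\leq4$, those of Theorem \ref{upper}. Then
\[
w_n\asymp\ell_n\asymp r_d(n).
\]
The expected VCG deficit is of order $1$, $\log n$ or $n^{1-2/d}$, according as $d=1$, $d=2$ or $d\geq3$. Moreover
\[
\lim_{N\to\infty}\frac1{\log N}\int_1^N\frac{w_n}{\ell_n}\,\frac{dn}n=\min\Bigl\{1,\frac2d\Bigr\}.
\]
\end{corollary}

\begin{proof}
The orders come from the last three theorems and (\ref{vcg}). By (\ref{id}), $\ell_n$ is non-increasing, hence positive for all $n$, and the integral equals $\log\ell_1-\log\ell_N$.
\end{proof}

\subsection{Example 1: pricing consumers out.}

Take the one-dimensional example of \cite{Ek}: $u=xz-z^2/2$, $v=yz^2/2$ and $Z_0=[0,1]$, with Lebesgue measure on $X=[h,2]$ and $Y=[2,3]$, where $0<h\leq1$. The traded qualities fill $[1/4,2/3]$, and all of them are regular.

If $h=1$, everybody trades, and the equilibrium price contains an additive constant which ranges over an interval. Theorem \ref{all} gives $w_n\asymp n^{-1/2}$. If $h<1$, Corollary \ref{exact} gives $w_n\asymp1/n$. So the assumption that some consumers stay out cannot be removed from Theorem \ref{upper}.

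\subsection{Example 2: any number of characteristics.}

Let $u=x\cdot z$, $v=|z|^2/2-y\cdot z$, $X=Y=[1,2]^d$ and $Z_0=[1,5]^d$. Let $\mu$ have a density bounded above and away from zero, and let $\nu$ have any bounded density with $0<\nu(Y)<\mu(X)$. Every pair has a positive surplus, attained at the regular quality $x+y$. Hence $w_n\asymp r_d(n)$ for every $d$. The support of $\nu$ may be disconnected, and demand in the limit market may be discontinuous.

\subsection{Example 3: a grid.}\label{grid}

Let $u=1-|x-z|^2$ and $v=|y-z|^2$ on the unit cube, so that $s=1-|x-y|^2/2$. Put one consumer and one producer at each node of a grid of small mesh $h=n^{-1/d}$. For every vector $\xi$ with $|\xi|\leq h/2$, the payoffs $\frac12+\xi\cdot x$ and $\frac12-\xi\cdot y$ are in the core. Even the price \emph{differences} between distant qualities are therefore undetermined to order $n^{-1/d}$. The exponent $2/d$ cannot be obtained from the spacing of types alone.

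\section{Open problems.}\label{open}

Our upper and lower bounds do not meet in all cases. If $d\leq4$ and both type spaces have dimension larger than $d$, we reach $r_d(n)$ only under condition (b), which bears on the equilibrium. We do not know whether it can be removed from Theorem \ref{upper}.

We have not shown that $w_n/r_d(n)$ converges. Under the assumptions of Corollary \ref{exact}, the only possible limit of $w_n/\ell_n$ is $\min\{1,2/d\}$.

Finally, the results concern average intervals and Poisson populations. The order of the longest interval is not determined here. Prescribing the number of agents on each side can change the answer: in Example 1 with $h=1$ and equal numbers, the additive constant remains free.

\appendix

\section{Adding agents to a finite market.}

Set
\[
H_\omega(x,y)=\bigl(s(x,y)-\hi_\omega^{\,\sharp}(x)+\lo_\omega^\flat(y)\bigr)_+ .
\]
By the next lemma, this is the amount by which the surplus of two newcomers exceeds what they would add to $\omega$ separately.

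\begin{lemma}\label{add}
We have $V(\omega+x)-V(\omega)=\hi_\omega^{\,\sharp}(x)$ and $V(\omega+y)-V(\omega)=-\lo_\omega^\flat(y)$. Moreover $H_\omega(x,y)\leq\delta(x;\omega+x+y)$.
\end{lemma}

\begin{proof}
A new consumer either stays out or takes some producer, so
\[
V(\omega+x)-V(\omega)=\max\bigl\{0,\ \max\nolimits_j\,\bigl(s(x,y_j)-[V(\omega)-V(\omega-y_j)]\bigr)\bigr\}.
\]
By (\ref{env}) this is $\hi_\omega^{\,\sharp}(x)$. The formula for producers is symmetric.

Put $\omega'=\omega+x+y$. Since $V(\omega')\geq V(\omega)+s(x,y)$, the largest core payoff of $x$ in $\omega'$ is
\[
V(\omega')-V(\omega+y)\geq s(x,y)+\lo_\omega^\flat(y).
\]
The smallest one is $\hi_{\omega'}^{\,\sharp}(x)=V(\omega'+x')-V(\omega')$, where $x'$ is a copy of $x$. It remains to show that this is at most $\hi_\omega^{\,\sharp}(x)$, that is,
\begin{equation}\label{exch}
V(\omega'+x')+V(\omega)\leq V(\omega')+V(\omega+x).
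\end{equation}
Superpose optimal matchings $M_1$ of $\omega'+x'$ and $M_0$ of $\omega$. The components are alternating paths and cycles, and $M_0$ does not touch $x$, $x'$ or $y$. The path starting at $x$ reaches other consumers only through edges of $M_0$, so it misses $x'$. Hence the component of one of the two copies, say $x$, contains neither $x'$ nor $y$. Exchanging $M_0$ and $M_1$ on this component gives matchings of $\omega+x$ and $\omega+x'+y$ with the same total surplus. This proves (\ref{exch}).
\end{proof}

Mecke's formula \cite[Theorem 4.1]{LP} states that a Poisson process $\omega$ with intensity $\theta$ satisfies $\E\sum_{a\in\omega}f(\omega-a,a)=\E\int f(\omega,a)\,d\theta(a)$ for all measurable $f\geq0$. With (\ref{vcg}) it gives
\begin{equation}\label{palm}
w_n=\E\int\delta(x;\omega_n+x)\,d\mu(x).
\end{equation}

Let $F(n)=\E V(\omega_n)$, and let $\theta=\mu+\nu$ on the disjoint union of $X$ and $Y$, with mass $|\theta|$. Then $F(n)=e^{-n|\theta|}\sum_k\frac{n^k}{k!}\int V\,d\theta^{\otimes k}$. Since $V$ grows at most linearly in $k$, we may differentiate term by term:
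\begin{equation}\label{deriv}
F'(n)=\E\int\bigl[V(\omega_n+a)-V(\omega_n)\bigr]d\theta(a)
=\E\Bigl[\int\hi_{\omega_n}^{\,\sharp}d\mu-\int\lo_{\omega_n}^\flat d\nu\Bigr].
\end{equation}
By Mecke's formula and (\ref{vcg}), $\E W(\omega_n)=nF'(n)-F(n)$. Thus
\begin{equation}\label{euler}
w_n=F'(n)-F(n)/n=F'(n)-V_*+\ell_n ,
\end{equation}
which gives the first identity in (\ref{id}). The second follows because $\ell_n\to0$, as shown in section \ref{red}.

\section{Some estimates.}

\subsection{Results quoted from the literature.}

We call a class of Borel functions \emph{small}, with constant $A$, if its members are bounded by $A$ and if, for $0<\varepsilon\leq A$, it has an $\varepsilon$-net for the uniform norm with at most $\exp(A\varepsilon^{-d/2})$ elements. Bronshtein's theorem \cite{Br} states that the convex functions on a cube of $\R^d$ with given bound and Lipschitz constant form a small class.

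Let $\mathcal P$ be the set of all price systems of either form (\ref{env}), for arbitrary finite families of types and non-negative numbers $\phi_i,\psi_j$. These formulas define bounded Lipschitz functions on $\R^d$, and $p_\phi+\lambda|z|^2/2$ and $-p^\psi+\lambda|z|^2/2$ are convex. So $\mathcal P$ is small. So are the bounded images of $\mathcal P$ and $\mathcal P^2$ under maps which are Lipschitz for the uniform norm, such as $p\mapsto p^\sharp$.

For a finite measure $\gamma$, let $\gamma_n$ be a Poisson process of intensity $n\gamma$, divided by $n$. Dudley's entropy bound \cite[Chapter 5]{Wa}, applied conditionally on the number of points, gives for a small class $\mathcal F$ and $0<\varepsilon<1$
\begin{equation}\label{dudley}
\E\sup_{f\in\mathcal F}\Bigl|\int f\,d(\gamma_n-\gamma)\Bigr|\leq C\varepsilon+\frac C{\sqrt n}\Bigl(1+\int_\varepsilon^1t^{-d/4}dt\Bigr).
\end{equation}

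Finally, let $\theta^N$ be the empirical measure of $N\geq1$ independent draws from a probability $\theta$ on $[0,1]^d$, and let $\mathcal W_1,\mathcal W_2$ be the Wasserstein distances. The matching theorems \cite{AKT,BL,Led} state, with constants depending only on $d$, that
\begin{align}
&\E\,\mathcal W_1(\theta^N,\theta)\leq C\sqrt{r_d(N)}&&\text{for every }\theta,\label{akt1}\\
&\E\,\mathcal W_1(\theta^N,\theta)\geq c\sqrt{r_d(N)},\quad \E\,\mathcal W_2^2(\theta^N,\theta)\leq Cr_d(N)&&\text{for uniform }\theta.\label{akt2}
\end{align}
Note that $t\,r_d(t)$ is concave and non-decreasing.

\subsection{Relative deviations.}

The next lemma applies a ratio bound of the kind used by Haussler \cite{Ha} to each level set separately.

\begin{lemma}\label{ratio}
Let $\mathcal F$ be small and $\eta>0$. For $n\geq2$,
\[
\E\sup_{f\in\mathcal F}\Bigl(\Bigl|\int f\,d(\gamma_n-\gamma)\Bigr|-\eta\int|f|\,d\gamma\Bigr)_+\leq C\,r_d(n),
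\]
where $C$ depends only on $\eta$, $d$, $A$ and the mass $|\gamma|$.
\end{lemma}

\begin{proof}
Treating $f_+$ and $f_-$ separately, we may assume $f\geq0$. Fix $0<\theta\leq1/2$. A Poisson variable $N$ with mean $m$ satisfies $\E e^{\pm\theta(N-m)}\leq e^{m\theta^2}$. By Jensen's inequality, for any $k$ sets $S$,
\[
\E\max_S\bigl(|\gamma_n(S)-\gamma(S)|-\theta\gamma(S)\bigr)_+\leq\min\Bigl\{2|\gamma|,\ \frac{\log(2k+1)}{\theta n}\Bigr\}.
\]
For $0<t\leq A$ take a $\theta t$-net of $\mathcal F$, using a single net on each dyadic range of $t$. Let $\xi_t$ be the above maximum over the sets $\{f'>t\}$, with $f'$ in the net. Then $\xi=\int_0^A\xi_t\,dt$ satisfies
\[
\E\xi\leq C\int_0^A\min\{1,\ t^{-d/2}/n\}\,dt\leq Cr_d(n).
\]
For each $f\in\mathcal F$, one of these sets lies between $\{f>(1+\theta)t\}$ and $\{f>(1-\theta)t\}$. Therefore
\begin{align*}
\gamma_n\{f>(1+\theta)t\}&\leq(1+\theta)\,\gamma\{f>(1-\theta)t\}+\xi_t,\\
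(1-\theta)\,\gamma\{f>(1+\theta)t\}&\leq\gamma_n\{f>(1-\theta)t\}+\xi_t .
\end{align*}
Integrating in $t$, we get
\[
\frac{(1-\theta)^2}{1+\theta}\int f\,d\gamma-\xi\leq\int f\,d\gamma_n\leq\frac{(1+\theta)^2}{1-\theta}\int f\,d\gamma+2\xi .
\]
It remains to take $\theta$ small in terms of $\eta$.
\end{proof}

\subsection{Regrets.}

The \emph{regret} of an agent who chooses $z\in Z$ at prices $p$ is
\[
e_p(x,z)=p^\sharp(x)+p(z)-u(x,z)\geq0,\qquad e_p(y,z)=v(y,z)-p(z)-p^\flat(y)\geq0 .
\]
We write $e_*$ for $e_{p_*}$. Given $p$, we always set
\[
q=p-p_*,\qquad g=p^\sharp-p_*^\sharp .
\]
Then $q(\out)=0$, and for all $(x,z)$
\begin{equation}\label{gq}
e_p(x,z)-e_*(x,z)=g(x)+q(z).
\end{equation}
Since $\min_{z'}e_p(x,z')=0$, and likewise for producers, we get
\begin{align}
e_p(x,z)&=\max_{z'\in Z}\{q(z)-q(z')-e_*(x,z')\}\quad\text{if }z\in D(x),\label{ex}\\
e_p(y,z)&=\max_{z'\in Z}\{q(z')-q(z)-e_*(y,z')\}\quad\text{if }z\in S(y).\label{ey}
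\end{align}

Let $\gamma=\alpha+\beta$ on the disjoint union of $X\times Z$ and $Y\times Z$. We obtain $\omega_n$ from a Poisson process of intensity $n\gamma$ by forgetting the choices. Write $\gamma_n=\alpha_n+\beta_n$ for this process divided by $n$. Let $\mu_n,\nu_n$ be the marginals of $\alpha_n,\beta_n$ on types, and $\sigma_n,\sigma_n'$ their marginals on $Z_0$. Then $n\sigma_n$ and $n\sigma_n'$ are independent Poisson processes of intensity $n\sigma$. Let $I_n$ be the functional $I$ for $(\mu_n,\nu_n)$. Since $e_*=0$ $\gamma$-almost everywhere,
\begin{equation}\label{dec}
\begin{split}
I(p)-I(p_*)&=\int e_p\,d\gamma=:R(p),\\
I_n(p)-I_n(p_*)&=\int e_p\,d\gamma_n-\int q\,d(\sigma_n-\sigma_n').
\end{split}
\end{equation}
We have $\min I_n=V(\omega_n)/n$ and $\E I_n(p_*)=V_*$. Hence
\begin{equation}\label{loss}
\ell_n=\E\sup_p\Bigl[\int q\,d(\sigma_n-\sigma_n')-\int e_p\,d\gamma_n\Bigr]\geq0 .
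\end{equation}

The next lemma replaces smoothness of demand. It says that imitating a neighbour costs, on average, the square of the distance. A similar integrated estimate is used for entropic transportation in \cite{CPT}.

\begin{lemma}\label{imitate}
For every $\rho>0$ there is a function $\kappa_\rho\geq\lambda\rho^2$ on $X$, with $\int_X\kappa_\rho\,dx\leq C\rho^2$, such that
\[
e_*(x',z)\leq\kappa_\rho(x)\qquad\text{whenever }z\in D(x),\ x'\in\R^{d_1},\ |x'-x|\leq\rho .
\]
The same holds for producers.
\end{lemma}

\begin{proof}
The function $\phi=p_*^\sharp$ is $\lambda$-Lipschitz on $\R^{d_1}$, and $\phi+\lambda|x|^2/2$ is convex. Let $a_1,\dots,a_{d_1}$ be the coordinate vectors, scaled to length $\rho'=\sqrt{d_1}\,\rho$. Set
\[
\kappa_\rho(x)=\sum_i\bigl[\phi(x+a_i)+\phi(x-a_i)-2\phi(x)+3\lambda\rho'^2\bigr]\geq\lambda\rho^2 .
\]
The function $f(x')=e_*(x',z)+\lambda|x'-x|^2$ is convex and non-negative, and $f(x)=0$. The ball of radius $\rho$ about $x$ lies in the convex hull of the points $x\pm a_i$. So on this ball $f\leq\sum_i[f(x+a_i)+f(x-a_i)]\leq\kappa_\rho(x)$.

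Along a segment parallel to $a_i$, the integral of the $i$-th second difference of $\phi$ reduces to end terms, of total size at most $2\lambda\rho'^2$. Integrating over a cube which contains $X$ gives the bound on $\int_X\kappa_\rho$.
\end{proof}

\begin{lemma}\label{inner}
Let $z\in D(x)\cap S(y)$ be interior to $Z_0$. Then $p_*$ has a gradient $m(z)=D_zu(x,z)=D_zv(y,z)$ at $z$, and for all $z'\in Z_0$
\begin{gather*}
|p_*(z')-p_*(z)-m(z)\cdot(z'-z)|\leq\tfrac\lambda2|z'-z|^2,\\
e_*(x,z')+e_*(y,z')\leq\lambda|z'-z|^2 .
\end{gather*}
\end{lemma}

\begin{proof}
We have $u(x,z')-u(x,z)\leq p_*(z')-p_*(z)\leq v(y,z')-v(y,z)$ on $Z_0$. The outer terms therefore have the same gradient at $z$. Now apply Taylor's formula to them.
\end{proof}

\section{Proof of the upper bounds.}

\subsection{Reduction, and the upper bound in Theorem \ref{all}.}\label{red}

Write $\lo,\hi\in\mathcal P$ for the extreme prices of $\omega_n$. Set
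\begin{equation}\label{Gam}
\Gamma(p)=(I-I_n)(p)-(I-I_n)(p_*)=\int e_p\,d(\gamma-\gamma_n)+\int q\,d(\sigma_n-\sigma_n').
\end{equation}
Both $\lo$ and $\hi$ minimize $I_n$. So, for $p=\lo$ and $p=\hi$,
\begin{equation}\label{RG}
0\leq R(p)\leq\Gamma(p),\qquad \E\Gamma(p)=\E I(p)-F(n)/n\geq\ell_n .
\end{equation}
Integrating $e_{\hi}-e_{\lo}$ against $\alpha$ gives
\[
\int(\hi-\lo)\,d\sigma\leq R(\hi)+\int(\lo^\sharp-\hi^{\,\sharp})\,d\mu .
\]
By (\ref{deriv}) and (\ref{euler}), the last integral has expectation $\E I(\lo)-F'(n)=\E\Gamma(\lo)-w_n$. Thus
\begin{equation}\label{master}
\max\{w_n+b_n,\ \ell_n\}\leq\E\Gamma(\lo)+\E\Gamma(\hi).
\end{equation}
The classes $\{e_p\}$ and $\{q\}$, for $p\in\mathcal P$, are small. Applying (\ref{dudley}) with $\varepsilon=n^{-2/d}$ to (\ref{Gam}) proves the upper bound in Theorem \ref{all}.

We turn to Theorem \ref{upper}. Call a family of random variables $\Phi_n(p)$ \emph{negligible} if, for every $\eta>0$,
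\[
\E\sup_{p\in\mathcal P}\bigl(|\Phi_n(p)|-\eta R(p)\bigr)_+\leq C_\eta r_d(n)\qquad(n\geq2).
\]
Sums of negligible families are negligible. If $\Gamma$ is negligible, then taking $\eta=1/2$ and using (\ref{RG}) gives $\E\Gamma(\lo)+\E\Gamma(\hi)\leq Cr_d(n)$, and the theorem follows from (\ref{master}).

The term $\int e_p\,d(\gamma-\gamma_n)$ is negligible by Lemma \ref{ratio}. Since $\sigma_n$ and $\sigma'_n$ have the same law, it is enough to prove that
\begin{equation}\label{goal}
\int q\,d(\sigma_n-\sigma)\quad\text{is negligible.}
\end{equation}
We will use that $R$ is bounded on $\mathcal P$.

\subsection{Total regret controls indirect utility.}

This step uses neither (a) nor (b). Let $\bar g$ be the Lebesgue mean of $g$ on $X$.

\begin{lemma}\label{grad}
For every $\rho>0$ there is a function $k_\rho\geq0$, with $\int_Xk_\rho\,dx\leq C\rho^2$, such that for all $p\in\mathcal P$ and all Borel sets $S\subset X$
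\begin{equation}\label{G}
\int_S|\nabla g|\,dx\leq\frac C\rho\Bigl(R(p)+\int_Sk_\rho\,dx\Bigr).
\end{equation}
Moreover
\begin{equation}\label{level}
\int_X|\nabla g|\,dx+|\bar g|+\Bigl|\int q\,d\sigma\Bigr|\leq C\sqrt{R(p)} .
\end{equation}
\end{lemma}

It will be essential that $k_\rho$ does not depend on $p$.\medskip

\begin{proof}
Let $x$ be a point where $p^\sharp$ and $p_*^\sharp$ are differentiable, and whose ball of radius $\rho$ lies in $X$. Let $z_1$ and $z_0$ be best choices of $x$ at prices $p$ and $p_*$, so that $\nabla g(x)=D_xu(x,z_1)-D_xu(x,z_0)$. For $|x'-x|\leq\rho$, Lemma \ref{imitate} gives
\begin{align*}
g(x')-g(x)&\geq[u(x',z_1)-u(x,z_1)]-[u(x',z_0)-u(x,z_0)]-e_*(x',z_0)\\
&\geq\nabla g(x)\cdot(x'-x)-2\kappa_\rho(x).
\end{align*}
Now let $z'\in D(x')$. By (\ref{gq}), $g(x')=e_p(x',z')-q(z')$ and $g(x)\geq-e_*(x,z')-q(z')$. Lemma \ref{imitate} also gives $e_*(x,z')\leq\kappa_\rho(x')$. Hence
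\[
\bigl(\nabla g(x)\cdot(x'-x)\bigr)_+\leq e_p(x',z')+\kappa_\rho(x')+2\kappa_\rho(x).
\]
Let $\bar e_p(x')$ be the conditional mean of $e_p(x',z')$ under $\alpha$. The density of $\mu$ is bounded below, so $\int_X\bar e_p\,dx\leq CR(p)$. Let $A_\rho$ denote averaging over balls of radius $\rho$, functions being extended by zero outside $X$. Averaging over $z'$ and $x'$ gives
\[
\rho|\nabla g(x)|\leq C\bigl(A_\rho\bar e_p(x)+k_\rho(x)\bigr),\qquad
k_\rho=A_\rho\kappa_\rho+\kappa_\rho+\rho\,\mathbf 1_{\{\mathrm{dist}(\cdot,\partial X)\leq\rho\}} .
\]
Since $|\nabla g|\leq2\lambda$, the last term makes this inequality valid almost everywhere in $X$. The boundary layer of a convex body has volume at most $C\rho$, so $\int_X k_\rho\leq C\rho^2$. This proves (\ref{G}).

Taking $S=X$ and optimizing in $\rho$ gives $\int_X|\nabla g|\leq C\sqrt R$. By Poincar\'e's inequality, $\int|g-\bar g|\,d\mu\leq C\sqrt R$. Let $\mu_0\leq\mu$ be the distribution of the consumers who stay out. By (\ref{gq}), $g(x)=e_p(x,\out)$ for $\mu_0$-almost every $x$, so $\int|g|\,d\mu_0\leq R$. Since $\mu_0\neq0$, we get $|\bar g|\leq C\sqrt R$. Finally $\int q\,d\sigma=\int e_p\,d\alpha-\int g\,d\mu$, which completes (\ref{level}).
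\end{proof}

\subsection{Proof of Theorem \ref{upper} in case (a).}

We have $q=e_p-g$, $\alpha$-almost everywhere. By Lemma \ref{ratio}, it suffices to show that $\int g\,d(\mu_n-\mu)$ is negligible. As in the PDE approach to random matching \cite{AST}, we write the smoothed sampling error as the divergence of a field. Let $h=\sqrt{r_d(n)}$, so that $h\leq1$ and $nh^d\geq1$. Set
\[
g_h(\xi)=\frac1{|X|}\int_Xg\bigl((1-h)\xi+h\zeta\bigr)\,d\zeta .
\]
Differentiate $g$ along segments and change variables to $x=(1-t)\xi+t\zeta$. For every $\xi\in X$ this gives
\begin{gather*}
g_h(\xi)-\bar g=\int_X\nabla g(x)\cdot K(x,\xi)\,dx,\\
K(x,\xi)=\frac{\xi-x}{|X|}\int_h^1\mathbf 1_X\Bigl(\xi+\frac{x-\xi}t\Bigr)\frac{dt}{t^{d+1}} .
\end{gather*}
The integrand vanishes unless $t\geq|x-\xi|/\mathrm{diam}\,X$, so
\begin{equation}\label{K}
|K(x,\xi)|\leq C\max\{h,|x-\xi|\}^{1-d}.
\end{equation}
We treat the three terms of $g=\bar g+(g-g_h)+(g_h-\bar g)$ in turn.

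\emph{The constant.} By (\ref{level}), its contribution is at most $\eta R+C_\eta(\mu_n(X)-\mu(X))^2$. The square has expectation $\mu(X)/n$, so this term is negligible.

\emph{Small scales.} The function $g-g_h$ has the same representation, with $t$ running from $0$ to $h$. Its kernel is bounded by $C|x-\xi|^{1-d}$ and vanishes for $|x-\xi|>Ch$. So, by (\ref{level}),
\[
\int|g-g_h|\,d\mu\leq Ch\int_X|\nabla g|\,dx\leq R+Ch^2 .
\]
The class $\{g-g_h\}$ is small, uniformly in $h$. By Lemma \ref{ratio}, this term is negligible.

\emph{Large scales.} The contribution is $\int_X\nabla g\cdot J\,dx$, where
\[
J(x)=\int K(x,\xi)\,d(\mu_n-\mu)(\xi).
\]
By (\ref{K}), $\int|K(x,\cdot)|^2d\mu$ is bounded by $C$, $C(1+\log(1/h))$ or $Ch^{2-d}$, according as $d=1$, $d=2$ or $d\geq3$. In each case it is at most $Cnh^2$. Also $|K|\leq Ch^{1-d}\leq Cnh$. The formula for the fourth moment of a centred Poisson integral then gives, uniformly in $x$,
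\[
\E|J(x)|^4\leq\frac C{n^2}\Bigl(\int|K|^2d\mu\Bigr)^2+\frac C{n^3}\int|K|^4d\mu\leq Ch^4 .
\]
Let $S_0=X$, and $S_j=\{x\in X:|J(x)|>2^{j-1}h\}$ for $j\geq1$. Then $|J|\leq\sum_j2^jh\,\mathbf 1_{S_j}$, and a given $x$ belongs to $S_j$ with probability at most $C16^{-j}$. Apply (\ref{G}) on $S_j$ with $\rho_j=4^jh/\eta$:
\[
\int_X|\nabla g||J|\,dx\leq C\eta\sum_{j\geq0}2^{-j}\Bigl(R(p)+\int_{S_j}k_{\rho_j}\,dx\Bigr).
\]
The integrals on the right do not depend on $p$, and each has expectation at most $C16^{-j}\rho_j^2=Ch^2/\eta^2$. As $\eta$ is arbitrary, this term is negligible too, and (\ref{goal}) is proved.

\subsection{Proof of Theorem \ref{upper} in case (b).}

Let $z\in D(x)\cap S(y)$ lie in the support of $\sigma$. Suppose first that $p$ is of the form $p_\phi$. Then
\[
f(\zeta)=p(z+\zeta)-p(z)-m(z)\cdot\zeta+\lambda|\zeta|^2/2
\]
is convex on $\R^d$, with $f(0)=0$. By Lemma \ref{inner}, it differs from $q(z+\zeta)-q(z)$ by at most $\lambda|\zeta|^2$ when $z+\zeta\in Z_0$. By (\ref{ey}) and Lemma \ref{inner} again,
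\[
f(\zeta)\leq e_p(y,z)+C|\zeta|^2
\]
whenever $|\zeta|$ is less than the distance from the support of $\sigma$ to $\partial Z_0$. Since $p$ is Lipschitz, this holds for all $\zeta$ with a larger $C$.

Convexity gives $-f(-\zeta)\leq f(\zeta)\leq\eta f(\zeta/\eta)$ for $0<\eta<1$. Hence
\[
|q(z')-q(z)|\leq\eta\bigl(e_p(x,z)+e_p(y,z)\bigr)+C_\eta|z'-z|^2\qquad\forall z'\in Z_0 .
\]
If $p$ is of the form $p^\psi$, the same inequality follows by changing signs and using (\ref{ex}).

Average over $x$ and $y$ given $z$. Let $t=\sigma_n(Z_0)/\sigma(Z_0)$, and integrate against a coupling of $t\sigma$ and $\sigma_n$ with least quadratic cost $T$. Using (\ref{level}) and $t\leq2+(t-1)^2$, we get
\begin{align*}
\Bigl|\int q\,d(\sigma_n-\sigma)\Bigr|&\leq\eta tR+C_\eta T+C|t-1|\sqrt R\\
&\leq3\eta R+C_\eta\bigl(T+(t-1)^2\bigr).
\end{align*}
Now $\E(t-1)^2\leq C/n$. Given that $n\sigma_n$ has $N\geq1$ points, the mean of $T$ is at most $CNr_d(N)/n$, by (b) and (\ref{akt2}). By concavity, $\E T\leq Cr_d(n)$. This proves (\ref{goal}).

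\section{Proof of the lower bounds.}

\subsection{From the loss to the width.}

We prove (\ref{comp}). If $\sigma=0$, then $V_*=\ell_n=0$. So let $m_0=\sigma(Z_0)>0$. Gluing $\alpha$ and $\beta$ along $\sigma$ gives a measure $\pi$ on $X\times Y\times Z_0$, of mass $m_0$, with $V_*=\int(u-v)\,d\pi$. Fix $\Lambda\geq4$, and let $M=\lceil\Lambda n\rceil$.

\emph{Step 1: splitting the limit market into $M$ equal submarkets.} We use Minty's change of variables, as in \cite{MPW}, and the greedy decomposition of \cite{Che}. Set $\tau=D_zu(x,z)+2\lambda z\in\R^d$. For two triples $(x,y,z)$ and $(x',y',z')$, Taylor's formula gives
\begin{equation}\label{minty}
\begin{split}
&u(x,z)+u(x',z')-u(x,z')-u(x',z)\\
&\qquad\leq(\tau-\tau')\cdot(z-z')-\lambda|z-z'|^2\leq\frac{|\tau-\tau'|^2}{4\lambda}.
\end{split}
\end{equation}
We can write $\pi=\pi_1+\dots+\pi_M$, where each $\pi_j$ has mass $m_0/M$ and gives $\tau$ values in a set of diameter at most $Cj^{-1/d}$. Indeed, proceed downwards from $j=M$. When the remaining mass is $jm_0/M$, divide a fixed cube containing all values of $\tau$ into $\lfloor j^{1/d}\rfloor^d\leq j$ equal cubes. One of them carries mass at least $m_0/M$, and we take $\pi_j$ from it.

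Let $\mu^j,\nu^j$ be the marginals of $\pi_j$ on $X$ and $Y$. Match at random within each submarket:
\[
\tilde\pi=\frac M{m_0}\sum_j\mu^j\otimes\nu^j .
\]
Let each producer keep his quality, that is, use $s(x,y')\geq u(x,z')-v(y',z')$. After symmetrizing in the two triples, (\ref{minty}) gives
\[
\int s\,d\tilde\pi\geq V_*-\frac CM\sum_{j\leq M}j^{-2/d}\geq V_*-Cr_d(M).
\]
On the other hand $s\leq\hi^{\,\sharp}-\lo^\flat+H_{\omega_n}$. The functions $\hi^{\,\sharp}$ and $-\lo^\flat$ are non-negative, and the marginals of $\tilde\pi$ are at most $\mu$ and $\nu$. Put $\mathcal H=\E\int H_{\omega_n}d\tilde\pi$. By (\ref{deriv}), $\int s\,d\tilde\pi\leq F'(n)+\mathcal H$. With (\ref{euler}) we obtain
\begin{equation}\label{step1}
\ell_n\leq w_n+\mathcal H+Cr_d(M).
\end{equation}

\emph{Step 2: submarkets with few producers.} Realize the producers of $\omega_n$ as a sum of independent Poisson processes with intensities $n\nu^1,\dots,n\nu^M$ and $n(\nu-\sum_j\nu^j)$. Let $N_j$ be the number of points of the $j$-th one. Its mean is $a=nm_0/M\geq m_0/(2\Lambda)$. Let $f(j)$ be the mean value of $H_{\omega_n}$ for $\mu^j\otimes\nu^j$, so that
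\[
\mathcal H=\frac{m_0}M\,\E\sum_jf(j).
\]
By Lemma \ref{add}, and then Mecke's formula for the $j$-th process,
\begin{align*}
\frac{m_0}M\,\E\bigl[f(j)\mathbf 1_{\{N_j\leq\Lambda a\}}\bigr]
&\leq\frac M{m_0}\,\E\Bigl[\mathbf 1_{\{N_j\leq\Lambda a\}}\iint\delta(x;\omega_n+x+y)\,d\mu^jd\nu^j\Bigr]\\
&=\frac1a\,\E\Bigl[N_j\mathbf 1_{\{N_j\leq\Lambda a+1\}}\int\delta(x;\omega_n+x)\,d\mu^j\Bigr].
\end{align*}
By (\ref{palm}), these terms add up to at most $(\Lambda+1/a)\,w_n\leq C\Lambda w_n$.

\emph{Step 3: submarkets with many producers.} If $N_j>\Lambda a$, then $m_0/M\leq N_j/(\Lambda n)$. The function $j\mapsto f(j)$ is a bounded Lipschitz image of $(\hi,\lo)\in\mathcal P^2$. It therefore belongs to a fixed small class, whose constant does not depend on $M$. Apply Lemma \ref{ratio}, with $\eta=1$, to the measure which gives mass $m_0/M$ to each point of $\{1,\dots,M\}$:
\[
\frac{m_0}M\,\E\sum_jf(j)\mathbf 1_{\{N_j>\Lambda a\}}\leq\frac1\Lambda\,\E\sum_jf(j)\frac{N_j}n\leq\frac{2\mathcal H+Cr_d(n)}\Lambda .
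\]
Since $\Lambda\geq4$, Steps 2 and 3 give $\mathcal H\leq C\Lambda w_n+Cr_d(n)/\Lambda$. By (\ref{step1}),
\[
\ell_n\leq C\Lambda w_n+Cr_d(n)/\Lambda+Cr_d(\Lambda n),
\]
with $C$ independent of $\Lambda$. As $\Lambda\to\infty$, the ratio $r_d(\Lambda n)/r_d(n)$ tends to $0$ uniformly in $n\geq2$. This proves (\ref{comp}) and completes Theorem \ref{identity}.

\subsection{End of the proof of Theorem \ref{all}.}

Let $p$ be the second equilibrium price. Then $R(p)=0$, so $e_p=0$ $\gamma$-almost everywhere, while $\int q^2d\sigma>0$. Using $p$ and $p_*$ in (\ref{loss}), and then the central limit theorem, we get for large $n$
\[
\ell_n\geq\E\Bigl(\int q\,d(\sigma_n-\sigma_n')\Bigr)_+\geq cn^{-1/2}.
\]
For $d\leq3$ we have $r_d(n)=o(n^{-1/2})$, so (\ref{comp}) gives $w_n\geq cn^{-1/2}$ as well.

\subsection{Proof of Theorem \ref{lower}.}

By (\ref{comp}) with $\eta$ small, it suffices to prove that $\ell_n\geq cr_d(n)$ for large $n$.

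Let $Q$ be a small open cube centred at the regular quality, so that $\sigma(Q)>0$. By compactness we may choose it so that the mixed Hessians have rank $d$ for $z\in\overline Q$, and so that
\begin{equation}\label{twist}
|D_xu(x,z)-D_xu(x,z')|\geq c|z-z'|,\qquad|D_xu(x,z)|\geq c
\end{equation}
for all $x\in X$, $z\in Q$ and $z'\in Z_0$, and likewise for $v$. We also require that all points within $\mathrm{diam}\,Q$ of $Q$ belong to $Z_0$. Let $\mathcal L$ be the set of $1$-Lipschitz functions on $\R^d$ which vanish outside $Q$, and set
\[
\Delta_n=\E\sup_{f\in\mathcal L}\int f\,d(\sigma_n-\sigma).
\]

\emph{Step 1: $\ell_n\geq c\Delta_n^2$.} Take $p=p_*+q$, where $q=Lf$ on $Z_0$, with $f\in\mathcal L$ and $L>0$. By (\ref{twist}), with $\rho=CL$,
\[
|q(z)-q(z')|\leq\rho\,|D_xu(x,z)-D_xu(x,z')|\qquad\forall z,z'\in Z .
\]
Let $z\in D(x)$ and $z'\in Z$. Move $x$ by a distance $\rho$ in the direction of $D_xu(x,z')-D_xu(x,z)$, to a point $x'$. By Lemma \ref{imitate} and Taylor's formula,
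\begin{align*}
\kappa_\rho(x)&\geq e_*(x',z)-e_*(x',z')\\
&\geq-e_*(x,z')+\rho\,|D_xu(x,z')-D_xu(x,z)|-\lambda\rho^2 .
\end{align*}
So (\ref{ex}) gives $e_p(x,z)\leq2\kappa_\rho(x)$, whatever $f$ is. The same holds for producers. Since the densities are bounded, $\E\sup_f\int e_p\,d\gamma_n\leq CL^2$. By (\ref{loss}), and Jensen's inequality in $\sigma_n'$, we get $\ell_n\geq L\Delta_n-CL^2$. Now optimize in $L$.

\emph{Step 2: $\sigma$ is absolutely continuous on $Q$.} Results of this kind appear in \cite{CGHP}. Let $Q_*$ be the set of points of $Q$ which belong to some $D(x)\cap S(y)$. It has full $\sigma$-measure in $Q$. For $z,z'\in Q_*$, Lemma \ref{inner} shows that the tangent planes of $p_*$ at $z$ and $z'$ differ by at most $C|z-z'|^2$ on the ball of radius $|z-z'|$ about $z$. Hence $|m(z)-m(z')|\leq C|z-z'|$.

So a consumer who buys a quality of $Q_*$ within $r$ of $z\in Q_*$ satisfies $|D_zu(x,z)-m(z)|\leq Cr$. The map $x\mapsto D_zu(x,z)$ is a submersion near $X$, uniformly for $z\in\overline Q$. The set of such $x$ therefore has volume at most $Cr^d$. Since $\mu$ has a bounded density, $\sigma$ gives mass at most $Cr^d$ to the part of $Q$ in any ball of radius $r$. This proves the claim.

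\emph{Step 3: $\Delta_n\geq c\sqrt{r_d(n)}$ for large $n$.} For $d=1$, apply the central limit theorem to $\pm f$, for a single $f\in\mathcal L$ which is positive on $Q$.

Let $d\geq2$. For a finite measure $\theta$ on the unit cube, let $N_\theta$ be a Poisson process of intensity $\theta$, and set
\[
\Psi(\theta)=\E\sup_f\int f\,d(N_\theta-\theta),
\]
where $f$ ranges over the $1$-Lipschitz functions which vanish at the centre. Superposing independent processes shows that $\Psi$ is subadditive. Condition on the number of points. Its fluctuation contributes $O(\sqrt{|\theta|})$, which is of lower order. So (\ref{akt1}) and (\ref{akt2}) give, for large $t$,
\[
\Psi(\theta)\leq C_d\,t\sqrt{r_d(t)}\ \text{ if }|\theta|\leq t,\qquad\Psi(t\,dz)\geq c_d\,t\sqrt{r_d(t)} .
\]
Since $t\,r_d(t)$ is non-decreasing, $\varepsilon t\sqrt{r_d(\varepsilon t)}\leq\sqrt\varepsilon\,t\sqrt{r_d(t)}$ for $\varepsilon<1$. So there is an $\varepsilon>0$, depending only on $d$, such that every subset $E$ of the unit cube with $|E|\geq1-\varepsilon$ satisfies
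\begin{equation}\label{holes}
\Psi(t\mathbf 1_Edz)\geq\tfrac12c_d\,t\sqrt{r_d(t)}\qquad\text{for large }t.
\end{equation}

By Step 2, the density of $\sigma$ exceeds some $c_0>0$ on a subset of $Q$ of positive volume. By Lebesgue's density theorem, this subset meets some cube $Q'$ in a set $E$ with $|E|\geq(1-\varepsilon)|Q'|$, and we may take $\mathrm{diam}\,Q'\leq\mathrm{dist}(Q',\partial Q)$. Every $1$-Lipschitz function on $Q'$ which vanishes at the centre then extends to a member of $\mathcal L$.

The process $n\sigma_n$ is the sum of a Poisson process of intensity $nc_0\mathbf 1_Edz$ and an independent one. By Jensen's inequality, replacing the latter by its mean can only decrease $\Delta_n$. Rescaling $Q'$ to the unit cube and applying (\ref{holes}) with $t=nc_0|Q'|$ gives $\Delta_n\geq c\sqrt{r_d(n)}$. Together with Step 1, this proves Theorem \ref{lower}.

\end{document}
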